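\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{bmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\GELU}{\mathrm{GELU}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of quantitative approximation for Fourier neural operators
in controlled ordinary differential equations}
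\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier neural operators (FNOs) of algebraic size in $1/\varepsilon$ approximate the
solution operator of a controlled ordinary differential equation $\dot y=f(t,y,u)$ to
accuracy $\varepsilon$. Zenner, Rupp and Schuster proved this under a smallness condition
on $f$, by emulating a pseudo-spectral Picard iteration. We give a short proof that uses
Riemann sums instead. Because the grid of an FNO has an odd number of nodes, two ReLU
layers compute all partial sums exactly, and the error analysis reduces to one discrete
Gronwall estimate. The argument needs no smallness condition and treats ReLU and GELU
together. For both it gives the smaller size bound
$\varepsilon^{-(1+d/(2s))}\log^2(1/\varepsilon)$, where $d$ is the number of arguments of
$f$ and $s$ is its Sobolev regularity.
\end{abstract}

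\noindent\textbf{Keywords:} Fourier neural operators $\cdot$ ordinary differential
equations $\cdot$ quantitative approximation $\cdot$ Picard iteration

\section{Introduction}
Neural operators are trainable maps between function spaces, used as fast substitutes for
simulations that must be run many times. For a controlled ordinary differential equation
(CODE), the map to be replaced sends a control and an initial value to the trajectory.
Regularity of such a map does not by itself guarantee a small network: for general
Lipschitz or $C^r$ operators the size can grow exponentially in a power of
$1/\varepsilon$. This is the \emph{curse of parametric complexity}~\cite{LS}.

Zenner, Rupp and Schuster~\cite[Theorem~4.1]{ZRS} showed that the Fourier neural operator
(FNO) escapes the curse for CODEs. Their network carries out the Picard iteration. The
obstacle is that an FNO layer is built from periodic convolutions, and integration from the
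initial time is not such a convolution. They overcome it by integrating a trigonometric
interpolant, and much of their proof is spent on the stability of the resulting scheme. In
this article we overcome it with an identity for partial sums, which lets us work with grid
values until the last layer.

The sections have the following content.
\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:code} fixes the CODE and checks that our assumptions follow from
those of~\cite{ZRS}.
\item Section~\ref{sec:fno} recalls the $\Psi$-FNO and states the building blocks, the
approximation of $f$, and the convergence of a Picard iteration on the grid.
\item Section~\ref{sec:main} states the main theorem and deduces the theorem
of~\cite{ZRS} from it.
\item Appendices~\ref{app:fourier} and~\ref{app:main} contain the proofs.
\end{itemize}

\subsection{Related works}
The FNO is due to Li et al.~\cite{Li}. Kovachki, Lanthaler and Mishra~\cite{KLM} defined
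its pseudo-spectral version, the $\Psi$-FNO, and bounded its size by emulating numerical
schemes. Emulation of spectral schemes by ReLU FNOs is developed in~\cite{CSW}. Networks
that carry out a Picard iteration appear in~\cite{Gu} for state-space models and
in~\cite{FTO,TS,Sch} for parabolic equations. Among these, Schaeffer~\cite{Sch} uses a fully
discrete iteration and controls the nonlinearity only in the maximum norm, as we do, and
integrates in time by a parallel scan. Taniguchi and Sonoda~\cite{TS} use Fej\'er means for
stability in the sup norm, and our last layer uses a positive kernel for the same purpose.
A different treatment of non-periodic problems is to pad the domain~\cite{LKP}.

The closest work is~\cite{ZRS}, which contains the only earlier proof of the theorem known
to us. From it we take the setting and the overall plan: replace $f$ by a network, perform
logarithmically many Picard steps, and measure the error in the weighted norm of
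Bielecki~\cite{Bie}. Our other tools are also known. The identity for partial sums is a case
of the splitting of a Toeplitz matrix into a circulant and a skew-circulant matrix,
see~\cite{Ng}. The smoothing kernel is Jackson's~\cite{Jac}. The passage from ReLU to GELU
by rescaling is taken from Zhang, Lu and Zhao~\cite{ZLZ}.

\subsection{Our results and contributions}
Our contribution is to combine these tools so that the two long parts of the proof
in~\cite{ZRS} are no longer needed.

The first part is the stability analysis. To control the interpolation error, \cite{ZRS}
keeps all iterates in a ball of $W^{1,\infty}$. This requires Sobolev estimates for
interpolation and composition, a network that also approximates the derivative of $f$, and
the smallness condition. We estimate a quadrature error only along the exact solution, so
the iterates need no regularity.

The second part is the emulation. In~\cite{ZRS} each Picard step is split into five
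operators. Four of them are approximated, using multiplication networks and a linear
approximation lemma, and the errors are collected by a replacement lemma. Our scheme is
exactly a ReLU network, and its integration step is the identity~\eqref{eq:split}.

The outcome, Theorem~\ref{thm:main}, has weaker hypotheses and smaller size bounds than
\cite[Theorem~4.1]{ZRS}. Beyond textbook analysis, its proof quotes one result: the uniform
approximation rate of ordinary ReLU networks for $C^s$ functions on a cube~\cite{LSYZ}. At
the same point \cite{ZRS} quotes two such results in the stronger $W^{1,\infty}$
norm~\cite{GKP,YH}.

\subsection{Notation}
\begin{itemize}[leftmargin=*]
\item $\T=\R/2\pi\mathbb Z$, and $|\cdot|$ is the Euclidean norm. The $C^s$ and
$W^{s,\infty}$ norms are the largest sup norm of a partial derivative of order at most $s$.
\item $L^2_N(\T;\R^n)$ is the space of trigonometric polynomials of degree at most $N$, and
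$P_N$ is the $L^2$-orthogonal projection onto it. The Dirichlet kernel is
$D_N(t)=\sum_{|k|\le N}e^{\mathrm ikt}$.
\item $\varrho(x)=\ReLU(x)=\max\{x,0\}$ and $\GELU(x)=x\,\mathbb P(Z\le x)$, with $Z$
standard normal. Both act component-wise. The depth of a network is its number of hidden
layers.
\item $a\lesssim b$ means $a\le Cb$. The constants $C$ depend only on the data
$n_y,n_u,s,l,E,A,B,J,\mathcal E$ of Section~\ref{sec:code}.
\end{itemize}

\section{Controlled ordinary differential equations (CODE)}\label{sec:code}
Let $J=(\hat t_1,\hat t_2)$ with $0<\hat t_1<\hat t_2<2\pi$, as the periodic extension
in~\cite[Lemma~2.3]{ZRS} requires (see also Remark~\ref{rem:end}). Initial values range over
a bounded set $Y^0\subset\R^{n_y}$, and controls over
\[
\mathcal U=\{u\in H^l(J;\R^{n_u}) : \|u\|_{H^l}\le A\}.
\]
Fix a bounded linear extension operator $\mathcal E:H^l(J)\to H^l(\T)$, acting
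component-wise, and put
\[
\tau=\mathcal E\,\mathrm{id},\qquad w=(\tau,\mathcal Eu),\qquad
\tau_N=P_N\tau,\qquad u_N=P_Nw .
\]
On $J$ we have $w(t)=(t,u(t))$. After reordering the $d=1+n_y+n_u$ arguments of $f$, the
CODE therefore reads
\begin{equation}\label{eq:code}
\dot y=f(y,w)\quad\text{on }J,\qquad y(\hat t_1)=y^0 .
\end{equation}

\begin{assump}\label{ass}
We have $l\ge1$ and $s\in\N=\{1,2,\dots\}$. There are a compact box $B\subset\R^d$ with
non-empty interior and an open set $D'\supset B$ such that
\begin{enumerate}[label=(\roman*)]
\item $f$ is continuous on $D'$ and $\|f\|_{W^{s,\infty}(D';\R^{n_y})}\le E$;
\item for all $u\in\mathcal U$ and $y^0\in Y^0$, problem~\eqref{eq:code} has a solution
$y=y(\cdot\,;u,y^0)$ with $(y(t),w(t))\in B$ for all $t\in J$.
\end{enumerate}
\end{assump}

The solution is unique because $f$ is locally Lipschitz on $D'$. The bound $E>0$ is
arbitrary.

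\begin{bmk}\label{rem:ass}
The hypotheses of~\cite{ZRS} imply Assumption~\ref{ass}. There $l,s\ge2$, and $f$ is a
Carath\'eodory function with $|f|\le\alpha(t)$ for an integrable $\alpha$. Hence solutions
exist on all of $J$ and satisfy $|y|\le|y^0|+\|\alpha\|_{L^1}$. The functions $w$ are
uniformly bounded because $H^1(\T)$ embeds into $C(\T)$. In~\cite{ZRS} the bounds for $y$
and $w$ are called $Y$ and $U'$, and the norm bound in (i) is assumed on an open box $D'$
that contains $B=[-Y,Y]^{n_y}\times[-U',U']^{1+n_u}$. Finally, by Fubini's theorem and
continuity in $(y,u)$, the function $f$ agrees on $D'$ with its continuous representative
for almost every $t$ and all $(y,u)$. Passing to that representative changes no solution.
\end{bmk}

\section{Fourier neural operator for CODE}\label{sec:fno}
\subsection{Definition}
Let $N\ge2$, $M=2N+1$, $h=2\pi/M$ and $t_j=jh$. Unless stated otherwise, the indices $i,j$
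run through $0,\dots,M-1$. We identify $v\in L^2_N(\T;\R^n)$ with its grid values
$v_j=v(t_j)$, which can be prescribed freely, and we call its $n$ components
\emph{channels}. The discrete Fourier transform is
$\mathcal F_Nv(k)=M^{-1}\sum_jv_je^{-\mathrm ikt_j}$ for $|k|\le N$. The following
architecture goes back to~\cite{KLM}; we use it with the conventions and the size
of~\cite[Section~3.1]{ZRS}.

\begin{defn}[$\Psi$-FNO]\label{def:fno}
A $\Psi$-FNO of depth $L$ and lift $d_v$ is a map
\[
\mathcal N=\mathcal Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ\mathcal R:
L^2_N(\T;\R^{d_a})\to L^2_N(\T;\R^{d_u}).
\]
Here $\mathcal R$ and $\mathcal Q$ multiply every grid value by a fixed real matrix, of
format $d_v\times d_a$ and $d_u\times d_v$ respectively, and
\begin{equation}\label{eq:layer}
\mathcal L_\ell(v)_j=\sigma_\ell\bigl(W_\ell v_j+b_{\ell,j}
+\mathcal F_N^{-1}(G_\ell\,\mathcal F_Nv)_j\bigr).
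\end{equation}
The parameters are $W_\ell\in\R^{d_v\times d_v}$, $b_{\ell,j}\in\R^{d_v}$ and
$G_\ell(k)=\overline{G_\ell(-k)}\in\mathbb C^{d_v\times d_v}$, and $\sigma_\ell$ is a
Lipschitz activation function. The size is
\begin{equation}\label{eq:size}
\size(\mathcal N)=d_ud_v+L\,(d_v^2+d_vM+d_v^2M)+d_ad_v .
\end{equation}
\end{defn}

It is convenient to describe the layers without the Fourier transform.

\begin{defn}[Convolutional network]
A \emph{convolution map} has the form $(Tv)_j=b_j+\sum_i\Gamma_{j-i}v_i$, with real vectors
$b_j$ and real matrices $\Gamma_m=\Gamma_{m+M}$. A \emph{convolutional network} of depth $L$
with $n$ channels is a map $T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_0$,
where each $T_\ell$ is a convolution map with at most $n$ input and $n$ output channels.
\end{defn}

Convolution maps are closed under composition. Hence so are convolutional networks, and
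their depths add. An ordinary ReLU network applied at every node is a convolutional network.
Since
\begin{equation}\label{eq:id}
x=\varrho(x)-\varrho(-x),
\end{equation}
any quantity can be carried unchanged through a layer in two extra channels. In particular,
networks can be run in parallel. The next three lemmas are proved in
Appendix~\ref{app:fourier}.

\begin{lemma}[Realization as a $\Psi$-FNO]\label{lem:real}
Let $\mathcal G$ be a convolutional network of depth $L$ with $n$ channels, let $\delta>0$,
and let $\sigma_1,\dots,\sigma_{L+1}\in\{\ReLU,\GELU\}$. There is a $\Psi$-FNO $\mathcal N$
of depth $L+1$ and lift $2n$, with these activations, such that
$\|\mathcal N(v)-\mathcal G(v)\|_{C(\T)}\le\delta$ for every input $v$.
\end{lemma}

\begin{lemma}[Exact partial sums]\label{lem:sum}
For every $\rho>0$ there is a convolutional network of depth two with four channels that
maps each $x\in[-\rho,\rho]^M$ to
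\[
\Bigl(\ \sum_{i<j,\ t_i\in J}x_i\Bigr)_{j=0,\dots,M-1}.
\]
\end{lemma}

\begin{lemma}[From the grid to the interval]\label{lem:jackson}
There is a convolution map $\mathcal S_N$ such that, for all grid values $z_j\in\R^{n_y}$
and every $\mu$-Lipschitz function $y:[0,2\pi]\to\R^{n_y}$,
\[
\|\mathcal S_Nz-y\|_{C(J)}\le\max_j|z_j-y(t_j)|+C\mu/N .
\]
\end{lemma}

\subsection{Finite neural network approximation}
The result we quote is Theorem~1.1 of Lu, Shen, Yang and Zhang~\cite{LSYZ}, with their width
parameter equal to one. For fixed width this rate is due to Yarotsky and
Zhevnerchuk~\cite{YZ}.

\begin{thm}[\cite{LSYZ}]\label{thm:lsyz}
For $d,s\in\N$ there is a constant $c=c(d,s)$ with the following property. For every
$g\in C^s([0,1]^d)$ and $n\in\N$, some ReLU network $\psi:\R^d\to\R$ of width at most $c$
and depth at most $c\,n\log(2n)$ satisfies
$\sup_{[0,1]^d}|\psi-g|\le c\,\|g\|_{C^s}\,n^{-2s/d}$.
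\end{thm}

Clipping the input to $B$ gives an estimate on all of $\R^d$, so we never have to locate the
iterates.

\begin{cor}\label{cor:net}
Let Assumption~\ref{ass} hold and put $\Lambda=\sqrt d\,E$. There is a ReLU network
$\phi:\R^d\to\R^{n_y}$ of width $\lesssim1$ and depth $\lesssim N^{d/(2s)}\log N$ that is
bounded on $\R^d$ and satisfies
\begin{equation}\label{eq:net}
|\phi(x)-f(x')|\le\Lambda|x-x'|+C/N\qquad\text{for all }x\in\R^d,\ x'\in B .
\end{equation}
\end{cor}

\subsection{Approximate Picard iteration}
\begin{alg}[Picard iteration with Riemann sums]\label{alg}
\leavevmode

\noindent\textbf{Input:} the projected control $u_N$ and the initial value $y^0$.
\begin{enumerate}[label=(\arabic*)]
\item Set $K=\lceil\log_2N\rceil$ and $z^0_j=y^0$ for all $j$.
\item For $k=0,\dots,K-1$ and all $j$, set
\begin{equation}\label{eq:picard}
z^{k+1}_j=y^0+h\sum_{i<j,\ t_i\in J}\phi\bigl(z^k_i,u_N(t_i)\bigr).
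\end{equation}
\end{enumerate}
\textbf{Output:} $\mathcal S_Nz^K\in L^2_N(\T;\R^{n_y})$.
\end{alg}

\begin{lemma}[Convergence]\label{lem:conv}
Under Assumption~\ref{ass} we have
$\|\mathcal S_Nz^K-y(\cdot\,;u,y^0)\|_{C(J)}\lesssim1/N$ for all $u\in\mathcal U$ and
$y^0\in Y^0$.
\end{lemma}

Corollary~\ref{cor:net} and Lemma~\ref{lem:conv} are proved in Appendix~\ref{app:main},
together with the main theorem.

\section{Quantitative approximation theorem}\label{sec:main}
\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. There is a constant $C$, depending only on
$n_y,n_u,s,l,E,A,B,J$ and $\mathcal E$, such that for every $\varepsilon\in(0,1/2]$ there
are integers $N\le C/\varepsilon$ and $L$ with the following property. For every choice of
activations $\sigma_1,\dots,\sigma_L\in\{\ReLU,\GELU\}$, some $\Psi$-FNO
\[
\mathcal N:L^2_N(\T;\R^{(1+n_u)+n_y+2})\to L^2_N(\T;\R^{n_y})
\]
of depth $L$ with these activations satisfies
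\[
\sup_{y^0\in Y^0,\ u\in\mathcal U}
\bigl\|y(\cdot\,;u,y^0)-\mathcal N\bigl(u_N,y^0,\tau_N-\hat t_1,D_N(\hat t_1-\cdot)\bigr)
\bigr\|_{C(J;\R^{n_y})}\le\varepsilon ,
\]
where $y^0$ is read as a constant function, and
\[
\size(\mathcal N)\le C\,\varepsilon^{-1-\frac d{2s}}\log^2(1/\varepsilon).
\]
\end{thm}

Theorem~4.1 of~\cite{ZRS} asserts the same error bound, for the same input and with
$N\le C/\varepsilon$, for two networks. One mixes ReLU and GELU layers, and the other uses
GELU throughout. Their sizes are bounded by
\[
C\varepsilon^{-1-\frac{2d}{s-1}}\log^4(1/\varepsilon)\qquad\text{and}\qquad
C\varepsilon^{-1-\frac d{2(s-1)}}\log^2(1/\varepsilon),
\]
respectively. By Remark~\ref{rem:ass} the hypotheses of that theorem imply ours, with a box
$B$ determined by quantities on which its constant may depend. Both patterns of activations
are allowed above, and $\frac d{2s}<\frac d{2(s-1)}<\frac{2d}{s-1}$ for $s\ge2$. Thus
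Theorem~\ref{thm:main} contains both assertions. Our bound is sub-quadratic in
$1/\varepsilon$ as soon as $s>d/2$. The last two input channels are kept only to match the
statement in~\cite{ZRS}, and our network ignores them.

\section{Summary and future work}
A $\Psi$-FNO with ReLU layers computes Riemann sums exactly, so it can run the Picard
iteration in its most elementary discrete form. This gives the theorem of~\cite{ZRS} without
the smallness condition, for controls in $H^1$, and with the exponent $1+d/(2s)$ for both
activations. As in~\cite{ZRS}, the size counts the parameters and does not bound their
magnitude. We do not claim that the exponent is optimal. For smoother controls it would be
natural to try a quadrature rule of higher order on a coarser grid.

\appendix
\section{Fourier analysis}\label{app:fourier}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
By~\eqref{eq:id}, the last map of $\mathcal G$ can be written as
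$T_L=\mathcal Q\circ\varrho\circ(T_L,-T_L)$ with $\mathcal Q(x,x')=x-x'$. Pad all maps with
zeros to $2n$ channels, and let $\mathcal R$ be the padding of the input. By the convolution
theorem, a convolution map has the form of the argument of $\sigma_\ell$
in~\eqref{eq:layer}, with $W_\ell=0$ and $G_\ell(k)=\sum_j\Gamma_je^{-\mathrm ikt_j}$. Hence
$\mathcal G$ is exactly a ReLU $\Psi$-FNO of depth $L+1$ and lift $2n$.

In the layers that are to use GELU, replace $\varrho$ by
$\varrho_\lambda(x)=\lambda^{-1}\GELU(\lambda x)$. The factors $\lambda$ and $\lambda^{-1}$
are absorbed into the adjacent affine maps. By Markov's inequality,
\[
|\varrho_\lambda(x)-\varrho(x)|=|x|\,\mathbb P(Z>\lambda|x|)\le1/\lambda,
\qquad\text{so}\qquad
|\varrho_\lambda(x)-\varrho(x')|\le1/\lambda+|x-x'| .
\]
All other maps involved, including the passage from grid values to $C(\T)$, are fixed affine
maps on finite-dimensional spaces. By induction over the layers, the output therefore
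changes by $O(1/\lambda)$ uniformly in the input. Take $\lambda$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $(c_m)$ be the $M$-periodic sequence with $c_m=(-1)^m$ for $1\le m\le M$. Since $M$ is
odd, $c_m=-(-1)^m$ for $-M<m\le0$. Thus $(-1)^{j-i}c_{j-i}$ equals $1$ if $i<j$ and $-1$ if
$i\ge j$. With $\chi_i=\mathbf 1_J(t_i)$ we obtain
\begin{equation}\label{eq:split}
\sum_{i<j}\chi_ix_i=\frac12\sum_i\chi_ix_i+\frac{(-1)^j}2\sum_ic_{j-i}\,(-1)^i\chi_ix_i .
\end{equation}
One hidden layer multiplies bounded data by any fixed pattern $\theta_j\in\{-1,0,1\}$,
because
\begin{equation}\label{eq:sign}
\theta_j\xi=\varrho(\xi+\theta_jR)-\varrho(\xi-\theta_jR)-\theta_jR
\qquad\text{for }|\xi|\le R .
\end{equation}
Take $R=M\rho$. The first layer forms $\chi_ix_i$ and $(-1)^i\chi_ix_i$
by~\eqref{eq:sign}. The two sums on the right of~\eqref{eq:split} are convolutions of these
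sequences, and they are bounded by $R$. The second layer carries the first sum along
by~\eqref{eq:id} and multiplies the second by $(-1)^j$ using~\eqref{eq:sign}. The output is
the average of the two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jackson}]
Let $n=\lceil N/2\rceil$ and $q(r)=\sin(nr/2)/\sin(r/2)$. Jackson's kernel
$\kappa=q^4/\int_{-\pi}^\pi q^4$ is a non-negative trigonometric polynomial of degree
$2n-2\le N$ with integral one. We have $q(r)\ge2n/\pi$ for $|r|\le\pi/n$, and
$|q(r)|\le\min\{n,\pi/|r|\}$ for $|r|\le\pi$. Hence $\int_{-\pi}^\pi q^4\gtrsim n^3$ and
$\int_{-\pi}^\pi|r|\,q^4\lesssim n^2$, which gives
\begin{equation}\label{eq:moment}
\int_{-\pi}^\pi|r|\,\kappa(r)\,dr\lesssim1/N .
\end{equation}
Let $\bar z$ be the $2\pi$-periodic step function equal to $z_j$ on $[t_j,t_j+h)$, and
define $\mathcal S_Nz=\kappa*\bar z\in L^2_N$. This is a convolution map, since its value at
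$t_j$ is $\sum_iz_i\int_0^h\kappa((j-i)h-r)\,dr$.

Extend $y$ periodically from $[0,2\pi)$. Then
$\sup|\bar z-y|\le\max_j|z_j-y(t_j)|+\mu h$. The extension may jump at the multiples of
$2\pi$, but these have a fixed positive distance from $J$, and the oscillation of $y$ is at
most $2\pi\mu$. So $|y(t-r)-y(t)|\lesssim\mu|r|$ for all $t\in J$ and $r\in\R$. The claim
now follows from~\eqref{eq:moment} and
\[
|\mathcal S_Nz(t)-y(t)|\le\sup|\bar z-y|+\int_{-\pi}^\pi\kappa(r)\,|y(t-r)-y(t)|\,dr .
\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Mollifications of $f$ with small radius have $C^s(B)$ norm at most $E$ and converge to $f$
uniformly on $B$. As $B$ is convex, it follows that $f$ is $\Lambda$-Lipschitz on $B$.
Choose a mollification within $1/N$ of $f$ on $B$, rescale $B$ to the unit cube, and apply
Theorem~\ref{thm:lsyz} to each component with $n=\lceil N^{d/(2s)}\rceil$. Run in parallel,
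these networks form a network $\psi$ of the stated width and depth with $|\psi-f|\le C/N$ on
$B$.

The nearest-point projection $\Pi$ onto $B$ takes one more layer: in a coordinate where $B$
has the side $[a,b]$, it is $\xi\mapsto a+\varrho(\xi-a)-\varrho(\xi-b)$. The network
$\phi=\psi\circ\Pi$ is bounded, and for $x'\in B$,
\[
|\phi(x)-f(x')|\le C/N+|f(\Pi x)-f(x')|\le C/N+\Lambda|x-x'| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
If $v$ has total variation $\Var(v)$ on $[0,2\pi]$, then comparing sum and integral on each
grid cell gives
\begin{equation}\label{eq:riemann}
\Bigl|h\sum_{i<j}v(t_i)-\int_0^{t_j}v\Bigr|\le h\Var(v),\qquad j=0,\dots,M .
\end{equation}
We use this twice. First, let $g=f(y,w)$ on $J$ and $g=0$ on $[0,2\pi]\setminus J$, and
extend the solution to $[0,2\pi]$ by $y(t)=y^0+\int_0^tg$. Since $|g|\le E$, this function
is $E$-Lipschitz. As $\|w\|_{H^1(\T)}\lesssim1$, we have
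$\Var(g)\le2E+\Lambda\int_J(|\dot y|+|\dot w|)\lesssim1$, and therefore
\begin{equation}\label{eq:cons}
\Bigl|y(t_j)-y^0-h\sum_{i<j,\ t_i\in J}f\bigl(y(t_i),w(t_i)\bigr)\Bigr|\lesssim1/N .
\end{equation}
Second, Parseval's identity gives $\|w-u_N\|_{L^2}\le\|\dot w\|_{L^2}/N$ and
$\|\dot w-\dot u_N\|_{L^2}\le\|\dot w\|_{L^2}$. So \eqref{eq:riemann} with $v=|w-u_N|$ and
$j=M$ yields
\begin{equation}\label{eq:control}
h\sum_i|w(t_i)-u_N(t_i)|\le\|w-u_N\|_{L^1}+h\|\dot w-\dot u_N\|_{L^1}\lesssim1/N .
\end{equation}

Put $e^k_j=|z^k_j-y(t_j)|$. Compare~\eqref{eq:picard} with~\eqref{eq:cons} term by term,
using~\eqref{eq:net} and then~\eqref{eq:control}. The result is
\[
e^{k+1}_j\le C/N+\Lambda h\sum_{i<j}e^k_i .
\]
Let $\eta_k=\max_j\exp(-2\Lambda t_j)\,e^k_j$. Because
\[
\Lambda h\sum_{i<j}\exp(2\Lambda t_i)\le\Lambda\int_0^{t_j}\exp(2\Lambda t)\,dt
\le\tfrac12\exp(2\Lambda t_j),
\]
we get $\eta_{k+1}\le C/N+\eta_k/2$. Since $\eta_0\le2\pi E$ and $2^{-K}\le1/N$, it follows
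that
\[
\max_je^K_j\le\exp(4\pi\Lambda)\,\eta_K
\le\exp(4\pi\Lambda)\,(2C/N+2^{-K}\eta_0)\lesssim1/N .
\]
Lemma~\ref{lem:jackson} with $\mu=E$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A convolution map sends the input to $(u_N,y^0,z^0)=(u_N,y^0,y^0)$. To pass from
$(u_N,y^0,z^k)$ to $(u_N,y^0,z^{k+1})$, carry $u_N$ and $y^0$ along, apply $\phi$ at every
node, apply Lemma~\ref{lem:sum} with $\rho=1+\sup|\phi|$ to each component of the result,
multiply by $h$ and add $y^0$. After $K$ such steps, apply $\mathcal S_N$ to $z^K$. Thus
Algorithm~\ref{alg} is computed exactly by a convolutional network $\mathcal G$ with
$\lesssim1$ channels and depth
\[
K\,(\depth(\phi)+2)\lesssim N^{d/(2s)}\log^2N .
\]
By Lemma~\ref{lem:conv} its error on $J$ is at most $C_0/N$, with a constant $C_0\ge1$.
Choose $N=\lceil2C_0/\varepsilon\rceil$ and $L=\depth(\mathcal G)+1$. Lemma~\ref{lem:real}
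with $\delta=\varepsilon/2$ gives a $\Psi$-FNO $\mathcal N$ with the prescribed activations,
depth $L$, lift $\lesssim1$ and error at most $\varepsilon$. By~\eqref{eq:size},
\[
\size(\mathcal N)\lesssim NL\lesssim N^{1+d/(2s)}\log^2N
\lesssim\varepsilon^{-1-d/(2s)}\log^2(1/\varepsilon).\qedhere
\]
\end{proof}

\begin{bmk}\label{rem:end}
The proof also covers $\hat t_1=0$ or $\hat t_2=2\pi$, provided an extension operator
$\mathcal E$ is given. Both cannot occur together, since $\tau$ is continuous and periodic.
For large $N$ there is then a node in the middle third of the arc $\T\setminus J$. Measure
time from that node and renumber the grid cyclically. This preserves convolution maps and
keeps $J$ at a fixed distance from $0$ and $2\pi$, which is all that the proof of
Lemma~\ref{lem:jackson} needs.
\end{bmk}

\end{document}
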